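# A short proof of surrogate duality for robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki, Kuroiwa and Lee characterized strong surrogate duality for feasible robust problems in $\mathbb{R}^n$ with real-valued convex constraints. It holds for all upper semicontinuous quasiconvex objectives exactly when a certain union of cones is closed and convex. We give a short, self-contained proof of their theorem by regarding that union as a system of linear inequalities whose solutions are the robust feasible points. The proof uses only separation of convex sets and the existence of subgradients. The same tools give their surrogate min-max duality theorem for real-valued convex objectives.

*Keywords:* Surrogate duality, quasiconvex programming, robust optimization, Farkas lemma

## 1. Introduction

In robust optimization, a point is feasible if it satisfies the constraints for every admissible value of the data. Duality theory asks when one choice of the data and one multiplier are enough to recover the optimal value. Beck and Ben-Tal [1] studied this question for Lagrange duality, and Jeyakumar and Li [8] answered it through the closedness and convexity of a cone built from conjugates of the constraints.

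Surrogate duality replaces the constraints by a single nonnegative combination of them, and is suited to quasiconvex objectives ([6, 9]). Suzuki and Kuroiwa [12] found a necessary and sufficient constraint qualification for it. Suzuki, Kuroiwa and Lee [13, Theorem 4] then obtained one for robust problems. Their proof computes the closed convex hull of a union of cones [13, Theorem 3]. It relies on the set containment theorem of Jeyakumar [7], on the robust version in [8], and on the formula for the conjugate of a supremum. That formula also underlies the later treatments of related Farkas-type results in [3, Lemma 4.1] and [4, Proposition 2.1].

This paper proves [13, Theorem 4] in full without these results. We compute the solution set of the union instead of its hull. This is immediate, because the solution set of a union of systems is the intersection of their solution sets. One elementary lemma, proved below, then gives sufficiency when applied to the union and necessity when applied to one of its members. The ingredients are classical, and the contribution is the shorter route. Section 2 fixes notation and recalls the textbook facts that we use. Section 3 contains the proof. Section 4, which the main proof does not need, treats surrogate min-max duality.

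## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\operatorname{cl}A$ for the closure of a set $A$, and $\operatorname{cone}A=\{\gamma z\mid \gamma\ge0,\ z\in A\}$. A function $f:\mathbb{R}^n\to\overline{\mathbb{R}}=[-\infty,\infty]$ is upper semicontinuous (usc) and quasiconvex exactly when $L(f,<,\mu)=\{x\mid f(x)<\mu\}$ is open and convex for every $\mu\in\overline{\mathbb{R}}$. Its domain is $\operatorname{dom}f=L(f,<,\infty)$.

For $h:\mathbb{R}^n\to\mathbb{R}$, the epigraph of the Fenchel conjugate $h^*$ is, by definition, the convex set of affine minorants of $h$:

$$\operatorname{epi}h^*=\{(a,\alpha)\in\mathbb{R}^n\times\mathbb{R}\mid \langle a,y\rangle-\alpha\le h(y)\ \text{for all } y\in\mathbb{R}^n\}.$$

We regard a pair $(a,\alpha)$ as the inequality $\langle a,x\rangle\le\alpha$, and call it *valid* on a set if every point of the set satisfies it. The *solution set* of $A\subset\mathbb{R}^n\times\mathbb{R}$ is

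$$S(A)=\{x\in\mathbb{R}^n\mid \langle a,x\rangle\le\alpha\ \text{for all }(a,\alpha)\in A\}.$$

Our proofs quote only the following facts; see [11, Theorem 3.4] and [10, Corollary 11.7.1 and Theorem 23.4].

**Theorem 1.**

*(a) Let $X,U\subset\mathbb{R}^n$ be disjoint convex sets, with $X$ nonempty and $U$ open. Then some $(b,\beta)$ satisfies $\langle b,x\rangle\le\beta<\langle b,u\rangle$ for all $x\in X$ and $u\in U$. (If $U$ is empty, take $(0,0)$.)*

*(b) If a point lies outside a nonempty closed convex cone in a Euclidean space, then some linear function is nonpositive on the cone and positive at the point.*

*(c) For a convex function $h:\mathbb{R}^n\to\mathbb{R}$ and a point $x$, some affine minorant of $h$ agrees with $h$ at $x$.*

## 3. Surrogate duality

For $i=1,\dots,m$, let $\mathcal{V}_i\subset\mathbb{R}^q$ be nonempty, and let $g_i:\mathbb{R}^n\times\mathbb{R}^q\to\mathbb{R}$ be convex in its first argument. Put $\mathcal{V}=\prod_{i=1}^m\mathcal{V}_i$. From now on we assume that the robust feasible set

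$$F=\{x\in\mathbb{R}^n\mid g_i(x,v_i)\le0\ \text{for all } i \text{ and all } v_i\in\mathcal{V}_i\}$$

is nonempty. For $t=(v,\lambda)\in T:=\mathcal{V}\times\mathbb{R}^m_+$, define

$$h_t=\sum_{i=1}^m\lambda_i g_i(\cdot,v_i),\qquad F_t=\{x\mid h_t(x)\le0\},\qquad K_t=\operatorname{cl}\operatorname{cone}\operatorname{epi}h_t^*,$$

and let $K=\bigcup_{t\in T}K_t$. Each $F_t$ contains $F$. Taking unit vectors for $\lambda$ shows that $F=\bigcap_{t\in T}F_t$.

We begin with the solution sets of these cones. The device of replacing a convex inequality by its affine minorants is well known; see [2].

**Lemma 1.** *Each $K_t$ is a closed convex cone containing $(0,1)$. Moreover, $S(K_t)=F_t$ and $S(K)=F$.*

PROOF. By Theorem 1(c), $h_t(x)$ is the maximum of $\langle a,x\rangle-\alpha$ over $(a,\alpha)\in\operatorname{epi}h_t^*$. Hence $S(\operatorname{epi}h_t^*)=F_t$. Nonnegative multiples and limits of inequalities satisfied by $x$ are satisfied by $x$, so $S(K_t)=F_t$. Consequently $S(K)=\bigcap_t S(K_t)=F$.

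Since $\operatorname{epi}h_t^*$ is nonempty and convex, $K_t$ is a closed convex cone. It contains $(0,1)=\lim_{k\to\infty}\frac1k(a,\alpha+k)$, where $(a,\alpha)$ is any point of $\operatorname{epi}h_t^*$. ∎

The next lemma is a form of the classical nonhomogeneous Farkas lemma for infinite linear systems [5, Chapter 3]. We include its proof, which is a single separation.

**Lemma 2.** *Let $C\subset\mathbb{R}^n\times\mathbb{R}$ be a closed convex cone with $(0,1)\in C$ and $S(C)\neq\emptyset$. Then every inequality valid on $S(C)$ belongs to $C$.*

PROOF. Let $(b,\beta)\notin C$. Theorem 1(b) gives $(y,s)\in\mathbb{R}^n\times\mathbb{R}$ with

$$\langle a,y\rangle-s\alpha\le0<\langle b,y\rangle-s\beta\qquad\text{for all }(a,\alpha)\in C.$$

Taking $(a,\alpha)=(0,1)$ gives $s\ge0$. Fix $x_0\in S(C)$, and for $r>0$ put $x_r=(x_0+ry)/(1+rs)$. Every pair $(a,\alpha)$ satisfies

$$(1+rs)\bigl(\langle a,x_r\rangle-\alpha\bigr)=\bigl(\langle a,x_0\rangle-\alpha\bigr)+r\bigl(\langle a,y\rangle-s\alpha\bigr).$$

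The right side is nonpositive for $(a,\alpha)\in C$, so $x_r\in S(C)$. It is positive for $(a,\alpha)=(b,\beta)$ when $r$ is large. Thus $(b,\beta)$ is not valid on $S(C)$. ∎

We can now prove the theorem of Suzuki, Kuroiwa and Lee [13, Theorem 4].

**Theorem 2.** *The three statements below are equivalent.*

*(i) The set*

$$K=\bigcup_{v\in\mathcal{V},\,\lambda\in\mathbb{R}^m_+}\operatorname{cl}\operatorname{cone}\operatorname{epi}\Bigl(\sum_{i=1}^m\lambda_i g_i(\cdot,v_i)\Bigr)^*$$

*is closed and convex.*

*(ii) For every usc quasiconvex $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ with $\operatorname{dom}f\cap F\neq\emptyset$, some $(v,\lambda)\in\mathcal{V}\times\mathbb{R}^m_+$ satisfies*

$$\inf\{f(x)\mid x\in F\}=\inf\Bigl\{f(x)\Bigm|\sum_{i=1}^m\lambda_i g_i(x,v_i)\le0\Bigr\}.$$

*(iii) The conclusion of (ii) holds for every linear $f:\mathbb{R}^n\to\mathbb{R}$.*

PROOF. (i) ⇒ (ii). Put $\mu=\inf_F f$. The open convex set $U=L(f,<,\mu)$ misses the convex set $F$. By Theorem 1(a), some inequality $(b,\beta)$ is valid on $F$ and fails at every point of $U$. By (i) and Lemma 1, $K$ is a closed convex cone that contains $(0,1)$ and has solution set $F$. Lemma 2 therefore gives $(b,\beta)\in K$, say $(b,\beta)\in K_t$. Then $(b,\beta)$ is valid on $S(K_t)=F_t$, so $F_t$ misses $U$. This means that $\inf_{F_t}f\ge\mu$, and equality holds because $F\subset F_t$.

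(ii) ⇒ (iii). Linear functions are finite, usc and quasiconvex.

(iii) ⇒ (i). The set $E=\bigcap_{x\in F}\{(b,\beta)\mid\langle b,x\rangle\le\beta\}$ is closed and convex, and it contains $K$ because $S(K)=F$. Let $(b,\beta)\in E$. Applying (iii) to $f=-\langle b,\cdot\rangle$ gives $t\in T$ with

$$\sup_{x\in F_t}\langle b,x\rangle=\sup_{x\in F}\langle b,x\rangle\le\beta.$$

So $(b,\beta)$ is valid on the nonempty set $F_t=S(K_t)$, and Lemma 2 gives $(b,\beta)\in K_t$. Hence $K=E$. ∎

**Remark 1.** Two steps are taken from [13]: separating $F$ from a strict level set of $f$, and testing (iii) with $-\langle b,\cdot\rangle$. The saving lies in the work that surrounds them. In [13], both implications pass through the identification of the closed convex hull of $K$ with the epigraph of the support function of $F$. Here that hull is never formed. Under (i), the set $K$ already meets the hypotheses of Lemma 2. Under (iii), it is exhibited as an intersection of closed half-spaces. Thus Theorems 2 and 3 of [13] and the formula for the conjugate of a supremum drop out. Of the set containment theorem [7], only the linear case remains, and that is Lemma 2.

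**Remark 2.** The proof does not use the joint continuity of the $g_i$ assumed in [13], and (i) ⇒ (ii) does not use $\operatorname{dom}f\cap F\neq\emptyset$. Nor does the form of $h_t$ matter. The argument applies unchanged to any nonempty family of convex functions $h_t:\mathbb{R}^n\to\mathbb{R}$ for which $F:=\bigcap_tF_t$ is nonempty.

The following example shows that Lemma 2 is itself a special case of Theorem 2. Every proof of the theorem therefore establishes at least this lemma.

**Example 1.** Let $C$ be as in Lemma 2. Take $m=1$, $\mathcal{V}=C$ and $g_1(x,(a,\alpha))=\langle a,x\rangle-\alpha$. Then $F=S(C)$. For $t=((a,\alpha),\lambda)$, we have $\operatorname{epi}h_t^*=\{\lambda a\}\times[\lambda\alpha,\infty)$. It follows that $K=C$, so (i) holds.

By (iii), an inequality $(b,\beta)$ valid on $S(C)$ is valid on a nonempty set $\{x\mid\langle a,x\rangle\le\alpha\}$ with $(a,\alpha)\in C$. This forces $b=\gamma a$ and $\beta\ge\gamma\alpha$ for some $\gamma\ge0$. Hence $(b,\beta)=\gamma(a,\alpha)+(\beta-\gamma\alpha)(0,1)\in C$.

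## 4. Surrogate min-max duality

The two lemmas also give [13, Theorem 6]. Fix $\bar x\in F$. For a set $X$ containing $\bar x$, let $N_X(\bar x)$ be the normal cone, that is, the set of all $b$ such that $(b,\langle b,\bar x\rangle)$ is valid on $X$. Put

$$J(\bar x)=\{(v,\lambda)\in T\mid \lambda_i g_i(\bar x,v_i)=0\ \text{for all } i\}.$$

**Theorem 3.** *The two statements below are equivalent.*

*(i) $N_F(\bar x)=\bigcup_{t\in J(\bar x)}\{b\mid(b,\langle b,\bar x\rangle)\in K_t\}$.*

*(ii) For every convex $f:\mathbb{R}^n\to\mathbb{R}$, the point $\bar x$ minimizes $f$ over $F$ if and only if it minimizes $f$ over $F_t$ for some $t\in J(\bar x)$.*

PROOF. By Lemmas 1 and 2, the set indexed by $t$ in (i) is $N_{F_t}(\bar x)$, which is contained in $N_F(\bar x)$.

Assume (i), and let $\bar x$ minimize $f$ over $F$. Separate $F$ from $U=L(f,<,f(\bar x))$ by $(b,\beta)$ as in Theorem 1(a). Then $\beta=\langle b,\bar x\rangle$. Indeed, either $U$ is empty and $(b,\beta)=(0,0)$, or $\bar x\in F\cap\operatorname{cl}U$ by the convexity of $f$. Thus $b\in N_F(\bar x)$, and (i) gives $(b,\beta)\in K_t$ for some $t\in J(\bar x)$. Hence $F_t$ misses $U$, so $\bar x$ minimizes $f$ over $F_t$. The other implication in (ii) follows from $\bar x\in F\subset F_t$.

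Assume (ii), and let $b\in N_F(\bar x)$. Then $\bar x$ minimizes $-\langle b,\cdot\rangle$ over $F$, hence over $F_t$ for some $t\in J(\bar x)$. So $b\in N_{F_t}(\bar x)$, which proves (i). ∎

## 5. Conclusion

For feasible robust problems in $\mathbb{R}^n$ with real-valued convex constraints, the cone in the constraint qualification of [13] is a linear system describing the feasible set. It is closed and convex exactly when it contains every inequality valid on that set. This observation and a separation argument give the surrogate duality theorem, with no calculus of conjugate functions.

## References

[1] Beck, A., Ben-Tal, A. (2009). Duality in robust optimization: Primal worst equals dual best. Operations Research Letters, 37, 1–6.

[2] Dinh, N., Goberna, M. A., López, M. A. (2006). From linear to convex systems: Consistency, Farkas' lemma and applications. Journal of Convex Analysis, 13, 113–133.

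[3] Dinh, N., Goberna, M. A., Volle, M. (2023). Around a Farkas type lemma. arXiv:2305.18749.

[4] Dinh, N., Long, D. H., Yao, J.-C. (2019). Duality for robust linear infinite programming problems revisited. arXiv:1910.10829.

[5] Goberna, M. A., López, M. A. (1998). Linear Semi-Infinite Optimization. Wiley, Chichester.

[6] Greenberg, H. J., Pierskalla, W. P. (1970). Surrogate mathematical programming. Operations Research, 18, 924–939.

[7] Jeyakumar, V. (2003). Characterizing set containments involving infinite convex constraints and reverse-convex constraints. SIAM Journal on Optimization, 13, 947–959.

[8] Jeyakumar, V., Li, G. Y. (2010). Strong duality in robust convex programming: complete characterizations. SIAM Journal on Optimization, 20, 3384–3407.

[9] Luenberger, D. G. (1968). Quasi-convex programming. SIAM Journal on Applied Mathematics, 16, 1090–1095.

[10] Rockafellar, R. T. (1970). Convex Analysis. Princeton University Press, Princeton.

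[11] Rudin, W. (1991). Functional Analysis, 2nd ed. McGraw-Hill, New York.

[12] Suzuki, S., Kuroiwa, D. (2012). Necessary and sufficient constraint qualification for surrogate duality. Journal of Optimization Theory and Applications, 152, 366–377.

[13] Suzuki, S., Kuroiwa, D., Lee, G. M. (2013). Surrogate duality for robust optimization. European Journal of Operational Research, 231, 257–262.
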